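# Flatter Than the Teacher: A Cubic Generalization Law for the Flattest ReLU Interpolators

Claude

*Autonomous unpublished manuscript*

## Abstract

Vardhan, Taheri and Mazumdar (2026) argue that, for multi-index data, the flattest interpolators of a 2-layer homogeneous network generalize. Flatness is the trace of the Hessian of the empirical loss, and "flattest" is meant orderwise, so that the teacher network which generates the labels qualifies. We ask what happens when flatness is minimized exactly, over all weights. We answer this for ReLU and LeakyReLU networks, a teacher with a constant number of neurons, and $n$ Gaussian samples in dimension $d$, where $Cd\le n\le e^{d/C}$. First, the teacher is not the flattest interpolator. With one spare neuron, its flatness exceeds the minimum by a factor $1+\Theta(d/n)$. Second, at every width larger than the teacher's, every flattest interpolator has population loss
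$$c\,(d/n)^3\;\le\;F\;\le\;C\,(d/n)^3\log^4(n/d).$$
Earlier guarantees for flattest ReLU interpolators were of order $d/n$ at best. The upper bound follows from a new generalization bound that holds uniformly over all weights and is quadratic in the excess flatness over the teacher. Both bounds rest on one explicit dual certificate.

## 1 Introduction

An overparameterized network can fit its training set in many ways, and only some of these interpolators generalize. A long-standing proposal is to prefer the flat ones (Hochreiter and Schmidhuber, 1997). We measure flatness by the trace of the Hessian of the empirical loss, with smaller values being flatter. This is the quantity that SGD with label noise decreases once it has reached zero loss (Li et al., 2022).

Rescaling the layers of a homogeneous network changes its flatness without changing its predictions (Dinh et al., 2017). Vardhan et al. (2026) therefore minimize over rescalings and study the *flattest* interpolators of Gaussian multi-index data. In their formula for the resulting flatness, each neuron pays a price that depends on its direction and on the sample. They replace this price by its typical order of magnitude. At that resolution the teacher is a flattest interpolator, and for ReLU, flatness cannot be distinguished from the path norm.

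An exact minimizer, however, can exploit the way the price depends on the sample. This leads to our first question.

> ***Q1**: Is the teacher exactly the flattest interpolator of its own labels?*

If it is, flatness can identify the ground truth. If it is not, then minimizing flatness moves the network away from a perfect predictor, and we should determine how far.

> ***Q2**: What is the population loss of the exactly flattest interpolators?*

### 1.1 Main Contributions

**The Teacher is Not Flattest.** The answer to **Q1** is negative, and we find the order of the gap.

**Informal Theorem 1** (Thms. 1–2). *The teacher's flatness is $1+\Theta(d/n)$ times the minimum over interpolators. Any network that is flatter than the teacher by a relative amount of order $d/n$ has population loss $\Omega((d/n)^3)$.*

A ReLU neuron pays for every training point on which it is active. Splitting a teacher neuron into two nearby copies can switch off order $d$ of these activations while leaving all training outputs unchanged.

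**Flattest Interpolators Obey a Cubic Law.** Our answer to **Q2** is that this lower bound is tight up to logarithms.

**Informal Theorem 2** (Thms. 3–4). *For $\eta\ge0$, every interpolator whose flatness is at most $1+\eta$ times the teacher's has population loss $\widetilde O\big(\frac dn(\frac dn+\eta)^2\big)$. Hence all flattest interpolators have population loss $\widetilde\Theta((d/n)^3)$. Their neurons lie at average distance $\Theta(d/n)$ from the teacher's.*

The hidden logarithms involve only $n/d$, so the results remain informative when $n$ is proportional to $d$. The cubic law also survives small label noise, and it does not depend on how the Hessian is defined at a kink (Thm. 5).

### 1.2 Comparison to Related Works

Vardhan et al. (2026) give a loss bound of order $n^{-1/2}$ at best, for interpolators with a suitably bounded outer layer. They cover more activations than we do and allow a small approximation error. As they note, their statements hold for one model at a time. Ours hold simultaneously for all weights, which is needed to analyze a minimizer. The distinction matters: when $n/d$ is a large fixed constant, Thm. 4 shows that the loss of the exact minimizer does not tend to zero.

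Wen et al. (2023, Thm. 3.1) prove that flattest bias-free ReLU interpolators of XOR data have loss $\widetilde O(d/n)$, and Wu and Su (2023) obtain a similar guarantee. Both use flatness to bound the path norm up to a constant factor. To our knowledge, $\widetilde O(d/n)$ is the best rate previously known for flattest ReLU interpolators of i.i.d. high-dimensional data. In our setting it is the case $\eta=\Theta(1)$ of Thm. 3. Minimizing flatness accurately gains a further factor $(d/n)^2$.

Exact recovery is known in two neighboring problems. Flat minima recover the teacher for quadratic activations (Ding et al., 2024). Vanishing path-norm regularization recovers orthogonal ReLU teachers with positive outer weights from polynomially many samples (Akiyama and Suzuki, 2021). Our lower bound shows that neither result extends to flatness with ReLU. App. A credits the earlier techniques that we use.

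**Organization.** Section 2 fixes the setting. Sections 3 and 4 answer **Q1** and **Q2**. Section 5 outlines the arguments and Section 6 discusses limitations. Full proofs are in Apps. B–D.

## 2 Setup

**Notation.** Throughout,
$$\varepsilon:=d/n,\qquad \ell:=\log(1/\varepsilon).$$
Positive constants $c,C$ may change from line to line. They depend only on the activation, the teacher's outer weights, the Gram matrix of the teacher's directions, and any parameters shown as subscripts. They never depend on $d$, $n$ or the width $m$.

A statement holds *with high probability* (w.h.p.) if there is a constant $C_0$ such that it has probability at least $1-e^{-d/C_0}$ whenever
$$C_0\,d\le n\le e^{d/C_0}.$$
Here $C_0$ may also depend on the fixed parameters of the statement. Enlarging $C_0$ makes $\varepsilon$ small and $d$ large.

**Activations.** We take $\sigma(t)=\max\{t,\beta t\}$ with $\beta\in(-1,1)$, so $\beta=0$ is ReLU. Up to scaling and reflection, these are all the degree-one activations of Vardhan et al. (2026) except the absolute value. We set $\sigma'(t)=1$ for $t>0$ and $\sigma'(t)=\beta$ for $t\le 0$. For $g\sim\mathcal N(0,1)$, let
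$$\bar\sigma:=\mathbb E\,\sigma(g)=\frac{1-\beta}{\sqrt{2\pi}},\qquad \phi^\star:=\mathbb E\,\sigma(g)^2=\mathbb E\,\sigma'(g)^2=\frac{1+\beta^2}{2}.$$

**Data, Model & Losses.** A network of width $m$ has weights $w=(a_k,\theta_k)_{k\in[m]}$ and output $h_w(x)=\sum_k a_k\sigma(\langle\theta_k,x\rangle)$. The features $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_d)$. Except in Thm. 5, the labels are $y_i=f^\star(x_i)$, where
$$f^\star(x)=h_{w^\star}(x)=\sum_{j=1}^{m^\star}a_j^\star\,\sigma(\langle\theta_j^\star,x\rangle),\qquad a_j^\star\neq0,\quad \theta_j^\star\in\mathbb S^{d-1}.$$
Write $s_j=\operatorname{sign}(a_j^\star)$.

**Assumption 1** (Teacher). We have $\theta_j^\star\ne\pm\theta_{j'}^\star$ for $j\ne j'$, and some vector $b$ satisfies $s_j\langle b,\theta_j^\star\rangle>0$ for all $j$.

This holds for any linearly independent directions, in particular orthonormal ones, and any signs. We assume it throughout.

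Let $\|f\|^2=\mathbb E f(x)^2$ and $\|f\|_n^2=\frac1n\sum_i f(x_i)^2$. We use the second notation for vectors in $\mathbb R^n$ as well. The losses are
$$F(w)=\tfrac12\|h_w-f^\star\|^2,\qquad F_S(w)=\tfrac12\|h_w-f^\star\|_n^2 .$$
An *interpolator* satisfies $h_w(x_i)=y_i$ for all $i$.

### 2.1 Flatness under Rescaling Symmetry

Define
$$B_1(\theta)=\frac1n\sum_i\sigma(\langle\theta,x_i\rangle)^2,\qquad B_2(\theta)=\frac1n\sum_i\sigma'(\langle\theta,x_i\rangle)^2\|x_i\|_2^2 .$$
The flatness of $w$ is
$$\mathrm{Tr}(w):=\frac1n\sum_i\|\nabla_w h_w(x_i)\|_2^2=\sum_k\big(B_1(\theta_k)+a_k^2B_2(\theta_k)\big).$$
Call $w$ *smooth* if $\langle\theta_k,x_i\rangle\ne0$ for all $i,k$. At a smooth $w$, $\mathrm{Tr}(w)$ is the trace of the Hessian of the empirical loss. A *flattest interpolator* of width $m$ minimizes $\mathrm{Tr}$ among all interpolators of that width.

The rescaling $(a_k,\theta_k)\mapsto(a_k/\alpha_k,\alpha_k\theta_k)$, with $\alpha_k>0$, preserves $h_w$. By the AM–GM inequality, the infimum of $\mathrm{Tr}$ over rescalings is
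$$\Upsilon(w)=2\phi^\star\sqrt d\;V(w),\qquad V(w):=\sum_k|a_k|\,G(\theta_k),\qquad G(\theta):=\frac{\sqrt{B_1(\theta)B_2(\theta)}}{\phi^\star\sqrt d}. \tag{1}$$
This is the degree-one case of the formula of Vardhan et al. (2026, App. C.1). The price $G$ is close to $1$ on the sphere. Our results concern its deviations from $1$.

**Definition 1** (Excess Flatness and Displacement). Rescale $w$ so that all inner weights are unit vectors, discarding neurons with $a_k\theta_k=0$. For $s\in\{\pm1\}$ let
$$\operatorname{dist}_s(\theta)=\min\big(\{1\}\cup\{\|\theta-\theta_j^\star\|_2: s_j=s\}\big).$$
The *excess flatness* and the *displacement* of $w$ are
$$\eta(w):=\frac{\Upsilon(w)}{\Upsilon(w^\star)}-1,\qquad D(w):=\sum_k|a_k|\operatorname{dist}_{\operatorname{sign}(a_k)}(\theta_k).$$
We write $\eta_+=\max\{\eta,0\}$.

## 3 The Teacher is Not the Flattest Interpolator

Our first result answers **Q1**.

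**Theorem 1** (Flatness Gap). *There are constants $\kappa_0,C>0$ such that w.h.p. the following holds for every $m\ge m^\star+1$. Flattest interpolators of width $m$ exist, and each of them satisfies*
$$-C\varepsilon\le\eta(w)\le-\kappa_0\varepsilon .$$

The gap is small, so one might hope to close it with a negligible change to the function. The next theorem gives the minimum change. It applies whether or not $w$ interpolates.

**Theorem 2** (The Cost of Being Flatter than the Teacher). *For every $\kappa>0$ there is $c_\kappa>0$ such that w.h.p. every $w$, of any width, with $\eta(w)\le-\kappa\varepsilon$ satisfies*
$$F(w)\ge c_\kappa\,\varepsilon^3 .$$
*If such a $w$ interpolates, then also $D(w)\ge c_\kappa\,\varepsilon$.*

## 4 Flattest Interpolators Generalize at a Cubic Rate

To answer **Q2**, we bound the population loss in terms of excess flatness.

**Theorem 3** (Generalization from Excess Flatness). *W.h.p. every $w$, of any width, satisfies*
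$$F(w)\le C\ell^4\Big(F_S(w)+\varepsilon\big(\varepsilon+\eta_+(w)\big)^2\Big),\qquad D(w)\le C\Big(\varepsilon+\eta_+(w)+\sqrt{F_S(w)/\varepsilon}\Big).$$

By Thm. 1, a flattest interpolator has $F_S=0$ and $\eta\le-\kappa_0\varepsilon$. Applying Thms. 2 and 3 to it gives our main result.

**Theorem 4** (Cubic Law). *W.h.p., for every $m\ge m^\star+1$, every flattest interpolator $w$ of width $m$ satisfies*
$$c\Big(\frac dn\Big)^3\le F(w)\le C\Big(\frac dn\Big)^3\log^4\frac nd \tag{2}$$
*and $c\,d/n\le D(w)\le C\,d/n$.*

A minimizer may place training points exactly on kinks, where $\mathrm{Tr}$ depends on our convention for $\sigma'(0)$. The last theorem shows that the law relies neither on this convention nor on exact labels.

**Theorem 5** (Smooth Interpolators and Label Noise). *There is $c_1>0$ such that w.h.p. the following holds for every $m\ge n+m^\star+2$. Let $y_i=f^\star(x_i)+\xi_i$, where $\xi\in\mathbb R^n$ is any vector with*
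$$\|\xi\|_n\le c_1\,d\,n^{-3/2}(\log n)^{-5/4}.$$
*Let $\mathcal W$ be either the set of all interpolators of width $m$ or the set of smooth ones. Then $\mathcal W$ is nonempty, and (2) holds for every $w\in\mathcal W$ with $\mathrm{Tr}(w)\le(1+\kappa_0\varepsilon/4)\inf_{\mathcal W}\mathrm{Tr}$.*

For $n$ proportional to $d$, this permits adversarial noise of size $n^{-1/2}$ up to logarithms. Vardhan et al. (2026) assume Gaussian noise of size $o(1/n)$.

## 5 Proof Sketches

**Proof Sketch of Thm. 1.** Replace $\theta_1^\star$ by two neurons $\theta_1^\star\pm v$ of half the weight. The training outputs do not change until a sample crosses a kink. The admissible $v$ form a polytope of radius $O(\varepsilon)$. At a vertex, $d-1$ samples lie on a kink, and by symmetry about half of them were active before. This lowers $B_2$ by a relative amount of order $\varepsilon$, while $B_1$ grows by only $O(\varepsilon^2)$.

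The construction also suggests the exponent. A split of size $\varepsilon$ changes the function by about $\varepsilon$ on a set of Gaussian measure about $\varepsilon$, which gives squared error $\varepsilon^3$.

**Proof Sketch of Thm. 2.** We look for a test function $\lambda$ whose response $\Lambda(\theta)=\mathbb E[\lambda(x)\sigma(\langle\theta,x\rangle)]$ equals $s_jG(\theta_j^\star)$ at each $\theta_j^\star$ and stays below $G$ in absolute value, up to a small defect. Near $\theta_j^\star$, the price $G$ can fall by a multiple of the distance, plus a small multiple of $\varepsilon$. So $\Lambda$ needs a steep peak, rounded only at scale $\varepsilon$. We obtain one by squeezing the Gaussian distribution to width of order $\varepsilon$ in the direction $\theta_j^\star$. This test has norm $O(\varepsilon^{-1/2})$. By Cauchy–Schwarz, gaining $\varepsilon$ in flatness then forces $\|h_w-f^\star\|\ge c\,\varepsilon^{3/2}$.

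**Proof Sketch of Thm. 3.** A slab of width $C\varepsilon$ around a teacher's kink contains order $d$ samples. This is just enough to build the same certificate from the training set, and it gives $D(w)=O(\varepsilon+\eta_+)$ for interpolators. The error $h_w-f^\star$ is then $O(D(w))$ times a convex combination of difference quotients of neurons. Any such combination that vanishes on the sample has squared norm $\widetilde O(\varepsilon)$. Hence $F(w)=\widetilde O(\varepsilon D(w)^2)$.

## 6 Conclusion

For ReLU and LeakyReLU networks, exact minimization of flatness misses the teacher, and the resulting loss is cubic in $d/n$. Several questions remain open.

**Logarithms:** Our estimates of $\eta$ and $D$ are tight up to constants. We do not know whether the factor $\log^4(n/d)$ in (2) can be removed.

**Larger noise and wider teachers:** Thm. 3 tolerates a training residual of size $\varepsilon^{3/2}$, which is more than the noise allowed in Thm. 5. We have also not tracked how the constants grow with $m^\star$.

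**Other activations:** The flatness gap comes from the jump of $(\sigma')^2$ at zero. The absolute value and activations of higher degree have no such jump and are not covered.

**Algorithms:** Thm. 3 shows that matching the teacher's flatness to relative accuracy $d/n$ suffices for the cubic upper bound. We do not show that an efficient algorithm reaches this accuracy.

## A Related Works

**Flatness and Rarely Active Neurons.** It is known that flatness rewards ReLU neurons that are active on few samples. In networks with biases, this underlies the memorizing flattest interpolators of Wen et al. (2023) and the lower bounds of Liang et al. (2025). In our bias-free setting every neuron is active on about half of the samples, and the effect survives only at relative order $d/n$. Annesi et al. (2026) use the replica method to compute Hessian spectra of typical minimizers in a teacher–student model.

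**Certificates and Test Functions.** Dual certificates are a standard tool for sparse recovery of measures (Duval and Peyré, 2015). Akiyama and Suzuki (2021), Wang et al. (2022) and Zhou and Ge (2024) use them for norm-regularized networks. The cubic dependence of the population loss on the angle of a split neuron appears in the optimization analyses of Zhou et al. (2021) and Xu and Du (2023). The former also use test functions localized near a teacher's kink. Our certificate must in addition lie below a discontinuous, sample-dependent price, and must be realizable on the sample down to scale $d/n$.

**Uniform Convergence.** Lemma 1 is a version of the weight distribution condition of Hand and Voroninski (2018). Lemma 3 is an optimistic rate in the sense of Srebro et al. (2010). We prove it by the sampling argument of Schapire et al. (1998), in order to have logarithms of $n/d$ rather than of $n$.

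## B Preliminaries

We use the Chernoff, Hoeffding, Bernstein and bounded-differences inequalities, Gaussian concentration, and standard bounds on nets and Gaussian matrices (Vershynin, 2018). The following four lemmas are proved in App. D.

**Lemma 1** (Uniform Law). *For every $\gamma\in(0,1)$ there is $C_\gamma\ge1$ with the following property. Let $P=\mathcal N(0,I_d)$, let $P_N$ be the empirical measure of $N\ge C_\gamma d$ samples from $P$, and write $\tilde g=(1,g)$. With probability at least $1-Ce^{-d}$, for all $\theta\in\mathbb R^d$ and $\chi\in\{1,\sigma',(\sigma')^2\}$,*
$$\big\|(P_N-P)\big[\chi(\langle\theta,g\rangle)\,\tilde g\tilde g^\top\big]\big\|_{\rm op}\le\gamma .$$
*On this event, the maps $\theta\mapsto(P_N-P)[\sigma(\langle\theta,g\rangle)]$ and $\theta\mapsto(P_N-P)[\langle v,g\rangle\sigma(\langle\theta,g\rangle)]$, for $\|v\|_2\le1$, are $\gamma$-Lipschitz and vanish at $0$.*

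By Lemma 1 and $\chi^2$ concentration, w.h.p.
$$\frac1n\sum_ix_ix_i^\top\preceq2I,\qquad \frac{\|x_i\|_2^2}{d}\in[\tfrac12,2],\qquad \frac{B_1(\theta)}{\phi^\star},\ \frac{B_2(\theta)}{\phi^\star d},\ G(\theta)\in[\tfrac12,2] \tag{3}$$
for all $i$ and all unit $\theta$. We always work on this event. In particular, $V(w^\star)\in[c,C]$.

**Lemma 2** (Regularity of the Price). *For every $\gamma>0$, w.h.p. $|G-1|\le\gamma$ on $\mathbb S^{d-1}$. For every $\kappa\in(0,1]$ there is $L_\kappa\ge1$ such that w.h.p.*
$$G(\theta)\ge G(\theta_j^\star)-L_\kappa\|\theta-\theta_j^\star\|_2-\kappa\varepsilon\qquad\text{for all }j\text{ and all }\theta\in\mathbb S^{d-1}.$$

An *atom* is a function $x\mapsto\sigma(\langle\theta,x\rangle)-\sigma(\langle\theta',x\rangle)$ with $\theta,\theta'\in\mathbb R^d$ and $\|\theta-\theta'\|_2\le1$. Let $\mathcal C$ be the convex hull of the atoms. It is symmetric and contains $\sigma(\langle\theta,\cdot\rangle)$ for every unit $\theta$. By (3), $\|f\|_n\le\sqrt2$ for all $f\in\mathcal C$.

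**Lemma 3** (Optimistic Rate). *W.h.p., every $f\in\mathcal C$ satisfies $\|f\|^2\le C\ell^4(\|f\|_n^2+\varepsilon)$.*

**Lemma 4** (Fitting a Residual). *W.h.p., every $\xi\in\mathbb R^n$ is the vector of training outputs of a smooth network $w$ of width $n+1$ with $V(w)\le C\sqrt n\,(\log n)^{5/4}\|\xi\|_n$.*

## C Main Proofs

We construct the certificate in App. C.1 and deduce the theorems in Apps. C.2–C.5.

### C.1 The Certificate

Take the vector $b$ of Assumption 1 in the span of the teacher's directions, with $\|b\|_2=1/4$. Put $b_j=s_j\langle b,\theta_j^\star\rangle\in(0,1/4]$ and $b_{\min}=\min_jb_j$.

A *population test* is a function $\lambda$. Its *size* is $\|\lambda\|$ and its *response* is $\Lambda(\theta)=\mathbb E[\lambda(x)\sigma(\langle\theta,x\rangle)]$. An *empirical test* is a vector $\lambda\in\mathbb R^n$, with size $\|\lambda\|_n$ and response $\Lambda(\theta)=\frac1n\sum_i\lambda_i\sigma(\langle\theta,x_i\rangle)$. Both kinds may depend on the sample.

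**Definition 2.** A function $\Lambda$ on $\mathbb S^{d-1}$ is a *certificate with defect $e$* if $\Lambda(\theta_j^\star)=s_jG(\theta_j^\star)$ for all $j$, and
$$G(\theta)-s\Lambda(\theta)\ge\tfrac12b_{\min}\operatorname{dist}_s(\theta)-e\qquad\text{for all }\theta\in\mathbb S^{d-1},\ s\in\{\pm1\}.$$

**Proposition 1.** *(a) For every $\kappa\in(0,1]$, w.h.p. there is a population test of size at most $C_\kappa\varepsilon^{-1/2}$ whose response is a certificate with defect $\kappa\varepsilon$.*

*(b) W.h.p. there is an empirical test of size at most $C\varepsilon^{-1/2}$ whose response is a certificate with defect $C\varepsilon$.*

We first describe the shape of the certificate. For $\tau\in(0,1)$, $u\in[-1,1]$ and $0<\delta\le\rho/2<1/2$, let
$$\psi_\tau(u)=\sqrt{1-(1-\tau^2)u^2},\qquad T(u)=\frac{\psi_\rho(u)-\psi_\delta(u)}{\rho-\delta}=\frac{(\rho+\delta)u^2}{\psi_\rho(u)+\psi_\delta(u)} .$$
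Put $\omega=\sqrt{1-u^2}$. Then $\psi_\tau\ge\max\{\tau,\omega\}$ and $|\psi_\tau'|\le1/\omega$. Therefore
$$T(\pm1)=1,\qquad 0\le T\le\min\Big\{1,\frac{2\rho}{\omega}\Big\},\qquad 1-T\ge\frac{(\omega-\delta)_+}{\rho+\omega},\qquad |T'|\le\frac{3\rho}{\omega^3}. \tag{4}$$
On the sphere, define $T_0(\theta)=\langle b,\theta\rangle$ and $T_j(\theta)=T(\langle\theta,\theta_j^\star\rangle)$ for $j\in[m^\star]$.

**Lemma 5** (Deterministic Construction). *For every $L\ge1$ there are $\rho,\gamma\in(0,1)$ such that the following holds for all $\delta\in(0,\rho/2]$ and $e_0\ge0$. Suppose that, on the sphere,*

1. *$|G-1|\le\gamma$, and $G(\theta)\ge G(\theta_j^\star)-L\|\theta-\theta_j^\star\|_2-e_0$ for all $j$;*
2. *$\widehat T_j-T_j$ is bounded by $\gamma$ and $\gamma$-Lipschitz, for $j=0,\dots,m^\star$.*

*Then there are $\alpha_j\in[\frac12,2]$ such that $\Lambda=\widehat T_0+\sum_{j\ge1}s_j\alpha_j\widehat T_j$ is a certificate with defect $e_0+\delta/\rho$.*

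*Proof.* Let $\omega_j(\theta)=\sqrt{1-\langle\theta,\theta_j^\star\rangle^2}$ be the distance from $\theta$ to the line through $\theta_j^\star$. It is $1$-Lipschitz and lies between $\frac12\min_\pm\|\theta\pm\theta_j^\star\|_2$ and $\min_\pm\|\theta\pm\theta_j^\star\|_2$. Let $\Delta=\min_{j\ne j'}\omega_j(\theta_{j'}^\star)>0$, with $\Delta=1$ if $m^\star=1$. Set
$$r_0=\min\Big\{b_{\min},\ \frac\Delta2,\ \frac1{8(L+2)}\Big\}.$$
In this proof, $o(1)$ denotes a quantity bounded by $C_L(\rho+\gamma)$. We take $\rho\le r_0$ and $\gamma$ small enough for the finitely many inequalities below.

By (4), on the set $\{\omega_j\ge r_0/2\}$ the function $T_j$ is $o(1)$ and $o(1)$-Lipschitz. This set contains every point within distance $r_0$ of $\pm\theta_{j'}^\star$, for $j'\ne j$. Hence the equations $s_j\Lambda(\theta_j^\star)=G(\theta_j^\star)$ form a linear system in $\alpha$ with matrix $I+o(1)$ and right-hand side $1-b_j+o(1)$. Its solution satisfies
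$$\alpha_j=1-b_j+o(1)\in[\tfrac12,2].$$
Now fix $\theta$ and $s$.

*Case I: $r:=\|\theta-\theta_j^\star\|_2\le r_0$ for some $j$ with $s_j=s$.* On this cap, $\Lambda-s_j\alpha_jT_j$ has Lipschitz constant at most $\frac14+o(1)\le1$. So
$$s\Lambda(\theta)\le G(\theta_j^\star)+r-\tfrac12\big(1-T_j(\theta)\big).$$
Since $r/2\le\omega_j\le r_0$ and $\rho\le r_0$, (4) gives
$$1-T_j(\theta)\ge\frac{r}{4r_0}-\frac\delta\rho\ge2(L+2)r-\frac\delta\rho .$$
With hypothesis 1, this yields $G(\theta)-s\Lambda(\theta)\ge r-e_0-\delta/\rho$, as required.

*Case II: $\|\theta+\theta_j^\star\|_2\le r_0$ for some $j$ with $s_j=s$.* Then
$$s\Lambda(\theta)\le(-b_j+r_0/4)+(1-b_j)+o(1)\le1-b_{\min}.$$

*Case III: neither holds.* Then $T_j(\theta)=o(1)$ whenever $s_j=s$, and $T_j(\theta)\ge0$ for the other $j$. So $s\Lambda(\theta)\le\frac14+o(1)\le1-b_{\min}$.

In Cases II and III, $G(\theta)-s\Lambda(\theta)\ge b_{\min}-\gamma\ge b_{\min}/2$. This suffices because $\operatorname{dist}_s\le1$. ∎

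**Proof of Prop. 1.** Let
$$\Sigma_{j,\tau}=I-(1-\tau^2)\theta_j^\star\theta_j^{\star\top},\qquad p_{j,\tau}(x)=\exp\Big(-\tfrac12(\tau^{-2}-1)\langle\theta_j^\star,x\rangle^2\Big)\in(0,1].$$
The density of $\mathcal N(0,\Sigma_{j,\tau})$ relative to $\mathcal N(0,I)$ is $p_{j,\tau}/\tau$. So, on the sphere, the population test $p_{j,\tau}/(\bar\sigma\tau)$ has response
$$\|\Sigma_{j,\tau}^{1/2}\theta\|_2=\psi_\tau(\langle\theta,\theta_j^\star\rangle).$$
Its size is at most $\bar\sigma^{-1}\tau^{-1/2}$, because $\mathbb Ep_{j,\tau}^2\le\mathbb Ep_{j,\tau}=\tau$. Also, the test $\frac2{1+\beta}\langle b,x\rangle$ has response $T_0$ and size at most $C$.

*(a)* Take $L=L_{\kappa/2}$ and $e_0=\kappa\varepsilon/2$ from Lemma 2, and then $\rho,\gamma$ from Lemma 5. Hypothesis 1 holds w.h.p. Apply Lemma 5 with $\widehat T_j=T_j$ and $\delta=\kappa\rho\varepsilon/2$. The defect is $\kappa\varepsilon$. The corresponding combination of the tests above has size at most $C/(\rho\sqrt\delta)=C_\kappa\varepsilon^{-1/2}$.

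*(b)* Take $L=L_1$ and $e_0=\varepsilon$, and then $\rho,\gamma$ from Lemma 5. Let $\gamma'=c\gamma\rho$ for a small constant $c$. Let $\delta=2C_{\gamma'}\varepsilon$, with $C_{\gamma'}$ from Lemma 1. For $C_0$ large, $\delta\le\rho/2$.

For each $j\in[m^\star]$ and $\tau\in\{\delta,\rho\}$, retain each sample $x_i$ independently with probability $p_{j,\tau}(x_i)$. The number $N$ of retained samples is $\mathrm{Bin}(n,\tau)$, so w.h.p. $N\ge n\tau/2\ge C_{\gamma'}d$. Conditionally on the set of retained indices, the retained samples have the form $\Sigma_{j,\tau}^{1/2}g_i$ with $g_i$ i.i.d. standard Gaussian.

Consider the empirical test $\lambda_i=\frac{n}{\bar\sigma N}\mathbf 1\{i\text{ retained}\}$. Its size is $\bar\sigma^{-1}\sqrt{n/N}\le C\varepsilon^{-1/2}$, and its response is
$$\frac1{\bar\sigma N}\sum_{i\text{ retained}}\sigma\big(\langle\Sigma_{j,\tau}^{1/2}\theta,g_i\rangle\big).$$
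By Lemma 1 and $\Sigma_{j,\tau}\preceq I$, w.h.p. this differs from $\psi_\tau(\langle\theta,\theta_j^\star\rangle)$ by a function on the sphere whose supremum norm and Lipschitz constant are at most $\gamma'/\bar\sigma$.

Let $\widehat T_j$ be the response for $\tau=\rho$ minus the response for $\tau=\delta$, divided by $\rho-\delta$. Its error, in both senses, is at most $4\gamma'/(\bar\sigma\rho)\le\gamma$. Let $\widehat T_0$ be the response of $\lambda_i=\frac2{1+\beta}\langle b,x_i\rangle$. By Lemma 1 and (3), w.h.p. it has error at most $\gamma$ and size at most $C$.

Lemma 5 now gives an empirical test of size at most $C\varepsilon^{-1/2}$, with defect $\varepsilon+\delta/\rho\le C\varepsilon$. The existence of such a test is a property of the sample alone, so the auxiliary randomness does not affect the conclusion. ∎

**The Basic Inequality.** Let $\Lambda$ be a certificate with defect $e$, arising from a test of size $R$. For $w$ with unit inner weights,
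$$V(w)-V(w^\star)=\sum_k|a_k|\big(G(\theta_k)-\operatorname{sign}(a_k)\Lambda(\theta_k)\big)+\Big(\sum_ka_k\Lambda(\theta_k)-\sum_ja_j^\star\Lambda(\theta_j^\star)\Big).$$
The last bracket is the inner product of the test with $h_w-f^\star$. By (3), $\sum_k|a_k|\le2V(w)=2(1+\eta(w))V(w^\star)$. Applying Cauchy–Schwarz and dividing by $V(w^\star)$, we obtain
$$\eta(w)\ \ge\ c\,D(w)-2e\,\big(1+\eta(w)\big)-CR\,\|h_w-f^\star\|_\bullet . \tag{5}$$
Here $\|\cdot\|_\bullet$ is $\|\cdot\|$ for a population test and $\|\cdot\|_n$ for an empirical test.

### C.2 The Flatness Gap: Proof of Thm. 1

**Existence.** Since $\beta^2<1$, the function $(\sigma')^2$ is lower semicontinuous, and hence so is $G$. Also $G\ge1/2$ on the sphere. So $V$ attains its minimum on the closed, nonempty set of width-$m$ interpolators with unit inner weights. After optimal rescaling, and setting $\theta_k=0$ when $a_k=0$, the minimizer has $\mathrm{Tr}=\Upsilon$. Thus flattest interpolators exist, and each of them minimizes $\eta$.

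**Lower Bound.** For an interpolator with $\eta(w)\le0$, inequality (5) and Prop. 1(b) give $\eta(w)\ge-C\varepsilon$.

**Upper Bound.** It suffices to find one interpolator of width $m^\star+1$ with $\eta\le-\kappa_0\varepsilon$. Write $x_i=t_i\theta_1^\star+z_i$ with $z_i\perp\theta_1^\star$. Almost surely,
$$\mathcal P=\{v\perp\theta_1^\star:\ |\langle v,z_i\rangle|\le|t_i|\ \text{ for all }i\}$$
is a bounded polytope of dimension $d-1$. By general position, each vertex has exactly $d-1$ tight indices, and their $z_i$ are linearly independent.

Choose a vertex $v$ as a measurable function of $(|t_i|,z_i)_{i\le n}$. The signs of the $t_i$ are fair coins independent of these variables. So w.h.p. the set $J$ of tight indices with $t_i>0$ has $|J|\ge d/4$.

Next we bound $v$. Let $I=\{i:|t_i|\le C_1\varepsilon\}$. For a large constant $C_1$, w.h.p. $|I|$ is large enough to apply Lemma 1 with $\gamma=1/2$ to $(z_i)_{i\in I}$. These vectors are independent of $I$. Therefore w.h.p.
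$$\tfrac12\|v\|_2^2\le\frac1{|I|}\sum_{i\in I}\langle v,z_i\rangle^2\le C_1^2\varepsilon^2 .$$

Let $w_v$ be the teacher with its first neuron replaced by the two neurons $(a_1^\star/2,\theta^\pm)$, where $\theta^\pm=\theta_1^\star\pm v$. Each $\langle\theta^\pm,x_i\rangle$ is zero or has the sign of $t_i$, so
$$\sigma(\langle\theta^\pm,x_i\rangle)=\sigma'(t_i)\big(t_i\pm\langle v,z_i\rangle\big).$$
Averaging over the two signs shows that $w_v$ interpolates. By (3), it also gives
$$\tfrac12\textstyle\sum_\pm B_1(\theta^\pm)\le B_1(\theta_1^\star)+2\|v\|_2^2\le(1+C\varepsilon^2)B_1(\theta_1^\star).$$
For $i\in J$, exactly one of the two preactivations vanishes, and its slope changes from $1$ to $\beta$. No other slope changes. Hence
$$\tfrac12\textstyle\sum_\pm B_2(\theta^\pm)=B_2(\theta_1^\star)-\dfrac{1-\beta^2}{2n}\sum_{i\in J}\|x_i\|_2^2\le(1-c\varepsilon)B_2(\theta_1^\star).$$
By Cauchy–Schwarz,
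$$\tfrac12\textstyle\sum_\pm G(\theta^\pm)\le\sqrt{(1+C\varepsilon^2)(1-c\varepsilon)}\;G(\theta_1^\star).$$
For $C_0$ large, (1) gives $\eta(w_v)\le-\kappa_0\varepsilon$ with a constant $\kappa_0>0$. ∎

### C.3 The Generalization Bound: Proof of Thm. 3

Inequality (5) and Prop. 1(b) give
$$D(w)\le C\big(\varepsilon+\eta_+(w)+\varepsilon^{-1/2}\|h_w-f^\star\|_n\big), \tag{6}$$
which is the second claim.

Normalize the inner weights. Assign each neuron $k$ with $\operatorname{dist}_{\operatorname{sign}(a_k)}(\theta_k)<1$ to a nearest teacher neuron $j(k)$ of the same sign. Let $\mu_j=\sum_{k:j(k)=j}a_k-a_j^\star$. Then
$$h_w-f^\star=\sum_j\mu_j\sigma(\langle\theta_j^\star,\cdot\rangle)+f_0,$$
where
$$f_0=\sum_{k\text{ assigned}}a_k\big(\sigma(\langle\theta_k,\cdot\rangle)-\sigma(\langle\theta_{j(k)}^\star,\cdot\rangle)\big)+\sum_{k\text{ unassigned}}a_k\sigma(\langle\theta_k,\cdot\rangle).$$
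By homogeneity, $f_0\in D(w)\,\mathcal C$, and so $\|f_0\|_n\le\sqrt2D(w)$.

The $m^\star$ functions $\sigma(\langle\theta_j^\star,\cdot\rangle)$ have kinks on distinct hyperplanes, so they are linearly independent. Their population Gram matrix is therefore positive definite, and it does not depend on $d$. By Bernstein's inequality, w.h.p. their empirical Gram matrix is at least $cI$. It follows that
$$\|\mu\|_1\le C\big(\|h_w-f^\star\|_n+D(w)\big). \tag{7}$$
Thus $h_w-f^\star\in M\mathcal C$ with $M=C(\|h_w-f^\star\|_n+D(w))$. Lemma 3 gives
$$\|h_w-f^\star\|^2\le C\ell^4\big(\|h_w-f^\star\|_n^2+\varepsilon M^2\big).$$
Substituting (6) proves the first claim. ∎

### C.4 The Lower Bounds: Proof of Thm. 2

We may assume $\kappa\le1$. Suppose $\eta(w)\le-\kappa\varepsilon$. Apply (5) to the population test of Prop. 1(a) with defect $\kappa\varepsilon/4$. This gives
$$-\kappa\varepsilon\ge-\tfrac12\kappa\varepsilon-C_\kappa\varepsilon^{-1/2}\|h_w-f^\star\| .$$
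Hence $\|h_w-f^\star\|\ge c_\kappa\varepsilon^{3/2}$, which is the first claim.

Now suppose that $w$ also interpolates, and use the assignment of App. C.3. We have $\sum_{k:j(k)=j}|a_k|=|a_j^\star|+s_j\mu_j$ and $\sum_k|a_k|\le2V(w^\star)$. Drop the unassigned neurons from $V(w)$, and apply Lemma 2 with parameter $\kappa/4$ to the others:
$$V(w)\ge V(w^\star)-2\|\mu\|_1-L_{\kappa/4}D(w)-\tfrac12\kappa\varepsilon V(w^\star).$$
Here $\|\mu\|_1\le CD(w)$ by (7), and $V(w)\le(1-\kappa\varepsilon)V(w^\star)$. So $D(w)\ge c_\kappa\varepsilon$. ∎

### C.5 Smooth Interpolators and Noise: Proof of Thm. 5

Let $v$ be the vertex from App. C.2. The $z_i$ at its tight indices are linearly independent. So there is $v'\perp\theta_1^\star$ with
$$\langle v',z_i\rangle=\operatorname{sign}(t_i)\langle v,z_i\rangle\qquad\text{for all tight }i.$$
Replace $v$ by $v+\nu v'$, with $\nu>0$ small. Each vanishing preactivation becomes $-\nu|t_i|<0$, and all others keep their signs. Thus $w_{v+\nu v'}$ is smooth and has the same slopes as $w_v$. As $\nu\to0$, its training outputs and its value of $V$ converge to those of $w_v$.

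Use Lemma 4 to fit its residual, which tends to $\xi$. Give any remaining neurons zero outer weight and generic directions. The result is a smooth interpolator of width $m$, with excess flatness at most
$$-\kappa_0\varepsilon+C\sqrt n(\log n)^{5/4}\|\xi\|_n+o_{\nu\to0}(1)\le-\kappa_0\varepsilon+Cc_1\varepsilon+o_{\nu\to0}(1).$$
For $c_1$ small, this shows $\inf_{\mathcal W}\eta\le-\kappa_0\varepsilon/2$.

The set $\mathcal W$ is closed under rescaling, so $\inf_{\mathcal W}\mathrm{Tr}=\inf_{\mathcal W}\Upsilon$. Every $w$ in the statement therefore has $\eta(w)\le-\kappa_0\varepsilon/4$. It also has $\|h_w-f^\star\|_n=\|\xi\|_n\le\varepsilon^{3/2}$. Thms. 2 and 3 hold for all weights, and together they give (2). ∎

## D Technical Tools and Missing Proofs

We use two classical inequalities (Boucheron et al., 2005, Sections 3 and 5.1). Let $\mathcal U$ be a class of sets with VC dimension $v$ and growth function $\Pi$. Each of the following holds with probability at least $1-e^{-t}$, simultaneously for all $U\in\mathcal U$:
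$$|P_N(U)-P(U)|\le C\sqrt{(v+t)/N}, \tag{8}$$
$$P(U)\le2P_N(U)+4\big(\log\Pi(2N)+t+\log4\big)/N. \tag{9}$$

### D.1 Proof of Lemma 1

Each $\chi(\langle\theta,\cdot\rangle)$ is a bounded linear combination of $1$ and the indicator of a halfspace. So it suffices to treat $\mathbf 1_H$, where $H$ is a halfspace or $\mathbb R^d$.

Fix a unit vector $v\in\mathbb R^{d+1}$ and put $Y=\langle v,\tilde g\rangle^2$, which has sub-exponential norm $O(1)$. For $Q\ge1$, write
$$Y=\int_0^Q\mathbf 1\{Y>t\}\,dt+(Y-Q)_+ .$$
The sets $H\cap\{Y>t\}$ form a class of VC dimension $O(d)$. Apply (8) to this class and Bernstein's inequality to $(Y-Q)_+$. With probability at least $1-3e^{-10d}$,
$$\sup_H|(P_N-P)[\mathbf 1_HY]|\le CQ\sqrt{d/N}+Ce^{-cQ}.$$
Take a union bound over a $\frac14$-net of $\mathbb S^d$ of size at most $9^{d+1}$. Such a net controls the operator norm of a symmetric matrix up to a factor $2$. Choosing $Q$ and then $C_\gamma$ large proves the matrix bound.

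The two maps in the lemma are locally Lipschitz. Almost everywhere, their gradients are $(P_N-P)[\sigma'(\langle\theta,g\rangle)g]$ and $(P_N-P)[\sigma'(\langle\theta,g\rangle)gg^\top]v$. Both have norm at most $\gamma$ by the matrix bound. ∎

### D.2 Proof of Lemma 2

We have $\sigma(t)^2=\sigma'(t)^2t^2$. So for any fixed $\gamma'$, Lemma 1 shows that w.h.p. $B_1(\theta)$ and $\frac1n\sum_i\sigma'(\langle\theta,x_i\rangle)^2$ are within $\gamma'$ of $\phi^\star$ for all unit $\theta$. All the ratios $\|x_i\|_2^2/d$ are within $\gamma'$ of $1$, except with probability $2ne^{-c\gamma'^2d}$. This proves the first claim.

For the second claim, fix $j$ and let $r=\|\theta-\theta_j^\star\|_2$. By (3), taking $L_\kappa\ge2$, we may assume $r\le1$. Write
$$x_i=t_i\theta_j^\star+z_i,\qquad \theta=u\theta_j^\star+v,\qquad z_i,v\perp\theta_j^\star .$$
Then $u\ge1/2$ and $\|v\|_2\le r$. Let $N(\theta)$ be the number of $i$ with $\sigma'(\langle\theta,x_i\rangle)\ne\sigma'(t_i)$. By (3), $\sqrt{B_1}$ is $\sqrt2$-Lipschitz, and
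$$|G(\theta)-G(\theta_j^\star)|\le C\big(r+N(\theta)/n\big). \tag{10}$$

Fix $\nu\in(0,1)$ and let $I_\tau=\{i:|t_i|\le\tau\}$. W.h.p., for all $\tau$ in the grid $\{2^q\nu\varepsilon:q=0,1,\dots\}$,
$$|I_\tau|\le2n\tau,\qquad\Big\|\sum_{i\in I_\tau}z_iz_i^\top\Big\|_{\rm op}\le C(n\tau+d).$$
Indeed, the first bound fails with probability at most $e^{-n\tau/3}$. Conditionally on the $t_i$ and the first bound, the second fails with probability at most $e^{-n\tau-d}$. These probabilities sum to $O(e^{-\nu d/3})$ over the grid.

Every index counted by $N(\theta)$ has $|\langle v,z_i\rangle|\ge|t_i|/2$. Splitting the complement of $I_\tau$ into dyadic shells gives
$$\frac{N(\theta)}n\le2\tau+\frac4n\sum_{i\notin I_\tau}\frac{\langle v,z_i\rangle^2}{t_i^2}\le2\tau+Cr^2\sum_{q\ge0}\frac{2^{q+1}\tau+\varepsilon}{4^q\tau^2}\le2\tau+Cr^2\Big(\frac1\tau+\frac\varepsilon{\tau^2}\Big).$$
Let $\tau$ be the smallest grid point that is at least $r$. Then $\tau\le2r+\nu\varepsilon$ and $\varepsilon/\tau\le1/\nu$, so
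$$N(\theta)/n\le2\nu\varepsilon+Cr/\nu .$$
Insert this in (10) and take $\nu$ to be a small constant multiple of $\kappa$. ∎

### D.3 Proof of Lemma 3

**Clipping.** Let $Q=\sqrt{2\ell}$. For an atom $A$, let $\bar A$ be $A$ clipped to $[-Q,Q]$. With $v=\theta-\theta'$,
$$|A(x)-\bar A(x)|\le q_v(x):=(|\langle v,x\rangle|-Q)_+,\qquad\|q_v\|^2\le4e^{-Q^2/2}=4\varepsilon .$$
The quantity $\|q_v\|_n$ is $n^{-1/2}$-Lipschitz in the data and, by (3), $\sqrt2$-Lipschitz in $v$. Apply Gaussian concentration on a $\sqrt\varepsilon$-net of the unit ball, of size at most $(3/\sqrt\varepsilon)^d$. This gives $\sup_{\|v\|_2\le1}\|q_v\|_n\le C\sqrt{\varepsilon\ell}$ w.h.p.

Write $f\in\mathcal C$ as the mean of a random atom $A$, and let $\bar f$ be the mean of $\bar A$. Then
$$\|f-\bar f\|+\|f-\bar f\|_n\le C\sqrt{\varepsilon\ell}. \tag{11}$$

**Counting.** Consider the $O(\ell)$ levels $\tau=2^q\sqrt\varepsilon\le Q$, for $q=0,1,\dots$. For each, let $K=\lceil64Q^2\ell/\tau^2\rceil$. Let $\mathcal U_\tau$ consist of the sets $\{|f_K|>3\tau/4\}$, where $f_K$ is an average of $K$ clipped atoms.

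We bound the growth function of $\mathcal U_\tau$ on $2n$ points. Recall that $M$ affine inequalities in $p$ variables have at most $\sum_{i\le p}\binom Mi$ truth patterns. For fixed $x$, the value $\bar A(x)$ is affine in $(\theta,\theta')\in\mathbb R^{2d}$ once the truth values of ten affine inequalities are fixed. Two of them determine the slopes, and eight determine the clipping for the four possible pairs of slopes.

Hence the parameters of $K$ atoms fall into at most $(10en/d)^{2dK}$ classes, on each of which all $2n$ values of $f_K$ are affine. Within a class, the $4n$ inequalities $\pm f_K(x)>3\tau/4$ have at most
$$\sum_{i\le2dK}\binom{4n}i\le\Big(\sum_{i\le2d}\binom{4n}i\Big)^K\le(2en/d)^{2dK}$$
patterns. So $\log\Pi(2n)\le CKd\ell$. By (9) with $t=d$, w.h.p.
$$P(U)\le2P_n(U)+CK\varepsilon\ell\qquad\text{for all levels }\tau\text{ and all }U\in\mathcal U_\tau. \tag{12}$$

**Sampling.** Fix $f$ and $\tau$. Let $f_K$ be the average of $K$ independent copies of $\bar A$. By Hoeffding's inequality, each $x$ lies in $Z=\{|f_K-\bar f|>\tau/4\}$ with probability at most $2\varepsilon^2\le\varepsilon/2$. So some realization has $P(Z)+P_n(Z)\le\varepsilon$. For this realization, the set $U=\{|f_K|>3\tau/4\}$ satisfies
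$$P(|\bar f|>\tau)\le P(U)+\varepsilon,\qquad P_n(U)\le\frac{4\|\bar f\|_n^2}{\tau^2}+\varepsilon .$$
Together with (12), this gives $\tau^2P(|\bar f|>\tau)\le C(\|\bar f\|_n^2+\varepsilon\ell^3)$. Since $|\bar f|\le Q$, summing over the levels yields
$$\|\bar f\|^2\le\varepsilon+4\sum_\tau\tau^2P(|\bar f|>\tau)\le C\ell\big(\|\bar f\|_n^2+\varepsilon\ell^3\big).$$
The lemma follows from (11). ∎

### D.4 Proof of Lemma 4

Let $\theta\sim\mathcal N(0,I/d)$, let $U(\theta)=(\sigma(\langle\theta,x_i\rangle))_{i\le n}$, and let $H=\mathbb E_\theta[U(\theta)U(\theta)^\top]$. Write $\hat x_i=x_i/\|x_i\|_2$, and let $\hat\sigma_q$ be the normalized Hermite coefficients of $\sigma$. Then
$$H_{ii'}=\frac{\|x_i\|_2\|x_{i'}\|_2}{d}\sum_{q\ge0}\hat\sigma_q^2\langle\hat x_i,\hat x_{i'}\rangle^q ,$$
and each term of the series is a positive semidefinite matrix. For even $q\ge2$,
$$\hat\sigma_q^2=(1-\beta)^2\frac{((q-3)!!)^2}{2\pi\,q!}\ge c\,q^{-5/2}.$$
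W.h.p., $|\langle\hat x_i,\hat x_{i'}\rangle|\le1/2$ for all $i\ne i'$. For $q=2\lceil\log_2n\rceil$, the matrix $(\langle\hat x_i,\hat x_{i'}\rangle^q)_{i,i'}$ is then at least $I/2$ by diagonal dominance. Hence $H\succeq c(\log n)^{-5/2}I$.

Put $a(\theta)=U(\theta)^\top H^{-1}\xi$. Then $\mathbb E[a(\theta)U(\theta)]=\xi$, and by Cauchy–Schwarz,
$$M:=\mathbb E\big[|a(\theta)|\,\|\theta\|_2\big]\le\sqrt{\xi^\top H^{-1}\xi}\le C\sqrt n\,(\log n)^{5/4}\|\xi\|_n .$$
So $\xi$ is $M$ times the mean of a distribution on the vectors $\pm U(\theta)$, where $\theta$ is a unit vector orthogonal to no $x_i$. In finite dimension, the mean of a distribution on a bounded set lies in the convex hull of that set. By Carathéodory's theorem, $n+1$ of these vectors suffice. They define a smooth network with $\sum_k|a_k|\le M$, and (3) gives $V(w)\le2M$. ∎
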